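\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Pb}{\overline{\mathbb P}}
\newcommand{\cH}{\mathcal H}
\newcommand{\Tc}{T_{\scriptscriptstyle\mathrm C}}
\newcommand{\rc}{\rho_{\scriptscriptstyle\mathrm C}}
\newcommand{\DP}{\mathrm{EDD}_{\mathrm P}}
\newcommand{\DL}{\mathrm{EDD}_{\mathrm L}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sequential Detection of Memory Loss in\\ Mutually Exciting Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly one can detect that a Hawkes network has forgotten its past. In the change-point model of Wang, Xie, Xie, Cuozzo and Mak, a change both alters the influence matrix and erases the excitation left by earlier events. We study the erasure alone, which has Kullback--Leibler rate zero. Suppose the kernels decay like $t^{-1-\eta}$ and the average run length is at least $\Gamma$. For $\eta<1/2$, the minimax delay is asymptotic to an explicit multiple of $(\log\Gamma)^{1/(1-2\eta)}$. For $\eta=1/2$, information accumulates like $c\log t$, a regime that the existing theory of quickest detection excludes, and we find two phase transitions. If $c<1$, no procedure beats a clock by more than a constant factor, even when the laws with and without a change are mutually singular. If $c\ge1$, the minimax delay is $\Gamma^{\rho+o(1)}$, where $\rho=2\sqrt c-c$ up to $c=(3+\sqrt5)/2$ and $\rho=1/(c-1)$ beyond. For every $c>1$, the exact likelihood ratio CUSUM is slower than this by a power of $\Gamma$. The optimal exponent is attained by a CUSUM that is deliberately tuned to a partial loss of memory.
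\end{abstract}

\section{Introduction}

In a Hawkes process \citep{hawkes}, every event raises the rate of later events for some time. The effect can last long. Aftershock models use power-law kernels \citep{ogata}, and kernels fitted to financial data decay with exponents between $1$ and $3/2$ \citep{hardiman}. At any moment, such a system carries a large stock of excitation that has yet to be released.

The change-point model of \citet{wang} treats this stock in a particular way. After the change-point $\kappa$, the intensity uses a new influence matrix, and it also counts only the events that occur after $\kappa$. Hence the alternative differs from the null hypothesis even when the two matrices are equal. This case describes a system that keeps its dynamics and loses its state, such as a platform whose archive has been cleared. We ask whether such a change can be detected, and how fast. The usual prediction for the delay, the threshold divided by the Kullback--Leibler rate, gives no answer. The rate is zero, because the process relaxes back to its old equilibrium.

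For i.i.d.\ data, the CUSUM procedure of \citet{page} is minimax \citep{lorden,moustakides}. \citet{lai} extended its asymptotic optimality to dependent data whose information grows linearly in time. Sequential procedures for Hawkes networks \citep{li,wang} are aimed at parameter changes, which belong to this linear regime. The work closest to ours is \citet{liang}, which allows a general information growth function $g$. It shows that the optimal delay is asymptotic to $g^{-1}(\log\Gamma)$ and that CUSUM attains it, provided that $\log g^{-1}(x)=o(x)$. That condition excludes logarithmic growth. Those authors warn that likelihood ratio rules perform poorly in the logarithmic case, but their theorems give no rate for it. A fading signal also arises from mean shifts in long-memory Gaussian series \citep{nikseresht}. The stability theory of \citet{bremaud} shows that a Hawkes process eventually forgets its initial condition, without addressing detection.

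In this paper, we find the minimax delay for memory loss under the criteria of both Lorden and Pollak. For kernels heavier than $t^{-3/2}$, the answer has the form given by \citet{liang}, and our contribution is to prove it for Hawkes networks with unbounded memory. Our main results concern kernels of order $t^{-3/2}$, where $g(t)\sim c\log t$. For $c>1$, the formula $g^{-1}(\log\Gamma)=\Gamma^{1/c+o(1)}$ gives the wrong exponent, and CUSUM is not optimal. We find the correct exponent and a procedure that attains it. The lower bound must account for the strong correlation between likelihood ratios of nearby change-points. For this we adapt the truncated second moment method of Gaussian multiplicative chaos \citep{kahane,berestycki} to stopping times. The transition at $c=1$ is akin to the threshold for detecting a path in a tree \citep{arias}.

Section~\ref{sec:prelim} describes the networks. Section~\ref{sec:method} formulates the problem, defines the procedure and states the minimax theorem. Section~\ref{sec:alt} treats the exact CUSUM, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

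\section{Preliminaries}\label{sec:prelim}

\subsection{Network Point Processes}

Let $N=(N^i)_{i\in[D]}$ be a point process on $\mathbb R$ with $D$ nodes, and let $\cH_t$ be its history on $(-\infty,t]$. Under $\P_\infty$, it is the stationary Hawkes process with intensities
\[
\lambda_{i,\infty}(t)=\mu_i+\sum_{j\in[D]}\alpha_{ij}\int_{(-\infty,t)}\varphi_{ij}(t-u)\,dN^j_u .
\]
Here $\mu_i>0$, the nonnegative matrix $A=(\alpha_{ij})$ has spectral radius below one, and each $\varphi_{ij}$ is a bounded probability density on $(0,\infty)$. The vector of mean rates is $\bar\lambda=(I-A)^{-1}\mu$. The event times after $0$ are $t_1<t_2<\cdots$.

We use the cluster representation of \citet{oakes}. Immigrants arrive as Poisson processes with rates $\mu_i$, and each starts an independent subcritical branching cluster with Poisson offspring. The size of a cluster has a finite exponential moment.

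\subsection{Residual Excitation}

The excitation that node $i$ receives at time $\tau+s$ from the events up to time $\tau$ is
\[
G_{i,\tau}(s)=\sum_{j\in[D]}\alpha_{ij}\int_{(-\infty,\tau]}\varphi_{ij}(\tau+s-u)\,dN^j_u,\qquad s>0 .
\]
We assume throughout that, for some $\eta\in(0,1/2]$,
\begin{equation}\label{eq:tail}
t^{1+\eta}\varphi_{ij}(t)\longrightarrow\nu_{ij}\in[0,\infty)\quad\text{as }t\to\infty,\qquad i,j\in[D].
\end{equation}
Put $p(s)=(1+s)^{-\eta}$ and $K(t)=\int_0^tp(s)^2ds$, and define
\begin{equation}\label{eq:c}
a_i=\frac1\eta\sum_{j\in[D]}\alpha_{ij}\nu_{ij}\bar\lambda_j,\qquad
w_i=\E_\infty\Big[\frac1{\lambda_{i,\infty}(0)}\Big],\qquad
c=\frac12\sum_{i\in[D]}w_ia_i^2 .
\end{equation}
We will see that $G_{i,\tau}(s)$ is close to $a_ip(s)$ for large $s$, and that erasing it produces information close to $cK(t)$ within time $t$. If $\eta<1/2$, then $K(t)\sim t^{1-2\eta}/(1-2\eta)$. If $\eta=1/2$, then $K(t)=\log(1+t)$. All kernels that are $o(t^{-3/2})$, including exponential ones, are covered by $\eta=1/2$ and $c=0$.

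For example, take one node and $\varphi(t)=\frac12r^{1/2}(r+t)^{-3/2}$. Since $1/\bar\lambda\le w\le1/\mu$, we have $\alpha^2\bar\lambda r/2\le c\le\alpha^2\bar\lambda r/(2(1-\alpha))$. So $c$ can be arbitrarily small or arbitrarily large.

\section{Proposed Detection Framework}\label{sec:method}

\subsection{Problem Set-up}

We take the model of \citet{wang} with a stationary start and with equal pre- and post-change matrices. Under $\P_\kappa$, $\kappa\ge0$, the process follows $\P_\infty$ up to time $\kappa$. Afterwards its intensities are
\[
\lambda_{i,\kappa}(t)=\mu_i+\sum_{j\in[D]}\alpha_{ij}\int_{(\kappa,t)}\varphi_{ij}(t-u)\,dN^j_u=\lambda_{i,\infty}(t)-G_{i,\kappa}(t-\kappa).
\]
A procedure is an $(\cH_t)$-stopping time $T\ge0$, and its average run length (ARL) is $\E_\infty T$. The expected detection delays of \citet{pollak} and \citet{lorden} are
\[
\DP(T)=\sup_{\kappa}\E_\kappa[T-\kappa\mid T>\kappa],\qquad
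\DL(T)=\sup_{\kappa}\operatorname*{ess\,sup}\E_\kappa[(T-\kappa)^+\mid\cH_\kappa].
\]
The first supremum is over those $\kappa\ge0$ with $\P_\infty(T>\kappa)>0$. Always $\DP\le\DL$. The clock $T\equiv\Gamma$ ignores the data, and its ARL and both of its delays equal $\Gamma$.

\subsection{A Tempered CUSUM Statistic}

Our statistic tests whether a fraction $\theta\in(0,1]$ of the memory was lost just before the event $t_k$. In place of the actual residual excitation, it uses the deterministic underestimate $h_i(s)=(1-\eps)a_ip(s)$, where $\eps\in(0,1)$. Let
\[
\lambda_i^{(k)}(t)=\mu_i+\sum_{j\in[D]}\alpha_{ij}\int_{[t_k,t)}\varphi_{ij}(t-u)\,dN^j_u,\qquad
m=(\log\Gamma)^{1+\eta},\qquad b=\log\Big(8\Gamma\sum_i\bar\lambda_i\Big).
\]
For $t\ge t_k+m$, define
\begin{equation}\label{eq:stat}
\Lambda_{t,k}=\sum_{i}\int_{t_k+m}^{t}\log\frac{\lambda^{(k)}_i(u)+(1-\theta)h_i(u-t_k)}{\lambda^{(k)}_i(u)+h_i(u-t_k)}\,dN^i_u+\theta\sum_i\int_m^{t-t_k}h_i(s)\,ds .
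\end{equation}
The \emph{tempered CUSUM} is
\[
T_{\theta,\eps}=2\Gamma\wedge\inf\Big\{t:\max_{k:\,t_k+m\le t}\Lambda_{t,k}\ge b\Big\}.
\]
It uses no data from before time $0$. Our lower bounds apply also to procedures that see the entire past.

\subsection{Performance}

For $c\ge1$, let
\begin{equation}\label{eq:rho}
\theta_*=\max\Big\{\frac1{\sqrt c},\,1-\frac1c\Big\},\qquad
\rho(c)=\begin{cases}2\sqrt c-c,&1\le c\le(3+\sqrt5)/2,\\[2pt] 1/(c-1),&c\ge(3+\sqrt5)/2.\end{cases}
\end{equation}
The two branches of $\rho$ correspond to the two terms of the maximum. Substituting in each branch gives
\begin{equation}\label{eq:dual}
\rho(c)=\frac{1-(1-\theta_*)^2c}{\theta_*^2c}=\frac1{\theta_*}-(1-\theta_*)c .
\end{equation}

\begin{theorem}[Minimax delay]\label{thm:main}
Let $\Delta(\Gamma)$ be the infimum of $\DP(T)$, or of $\DL(T)$, over all $T$ with $\E_\infty T\ge\Gamma$. For either criterion, the following hold as $\Gamma\to\infty$.
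\begin{enumerate}
\item[(a)] If $\eta<1/2$ and $c>0$, then
$\displaystyle\Delta(\Gamma)\sim\Big(\frac{(1-2\eta)\log\Gamma}{c}\Big)^{1/(1-2\eta)}$.
\item[(b)] If $\eta=1/2$ and $c<1$, then $\Gamma/C\le\Delta(\Gamma)\le\Gamma$, where $C$ depends only on the network.
\item[(c)] If $\eta=1/2$ and $c\ge1$, then $\Delta(\Gamma)=\Gamma^{\rho(c)+o(1)}$.
\end{enumerate}
When $\eps\to0$ slowly enough, the tempered CUSUM meets the ARL constraint and attains (a) with $\theta=1$ and (c) with $\theta=\theta_*$.
\end{theorem}

\begin{remark}[Singularity is not enough]
Lemmas~\ref{lem:past} and~\ref{lem:llr} show that the log-likelihood ratio at time $\kappa+t$, divided by $K(t)$, tends in probability to $c$ under $\P_\kappa$ and to $-c$ under $\P_\infty$. The two laws are therefore mutually singular whenever $c>0$. So for $\eta=1/2$ and $0<c<1$, a loss of memory at a known time can eventually be confirmed with certainty. Yet by part (b), monitoring for it gains at most a constant factor over the clock.
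\end{remark}

\section{Comparison with the Exact CUSUM}\label{sec:alt}

The procedure of \citet{wang}, without truncation or a time grid, is
\[
\Tc=\inf\Big\{t:\sup_{0\le\tau<t}\ell_{t,\tau}>b\Big\},\qquad
\ell_{t,\tau}=\sum_i\int_{(\tau,t]}\log\frac{\lambda_{i,\tau}}{\lambda_{i,\infty}}\,dN^i-\sum_i\int_\tau^t(\lambda_{i,\tau}-\lambda_{i,\infty})\,ds .
\]
Here the threshold $b$ is free. This procedure knows the true model and the whole past.

\begin{theorem}[Suboptimality of CUSUM]\label{thm:cusum}
Let $\eta=1/2$ and $c>1$. For any thresholds $b=b(\Gamma)$ with $\E_\infty\Tc\ge\Gamma$, we have $\DP(\Tc)\ge\E_0\Tc\ge\Gamma^{\rc(c)-o(1)}$, where
\[
\rc(c)=\begin{cases}1-(c-1)^2/(4c),&1<c\le2+\sqrt5,\\[2pt] \big(1-\sqrt{1-4/c}\big)/2,&c\ge2+\sqrt5.\end{cases}
\]
Moreover, $\rc(c)>\rho(c)$ for every $c>1$.
\end{theorem}

The loss occurs at $\kappa=0$ with a typical past, so it is not caused by a worst-case history. Table~\ref{tab} compares the exponents. For instance, at $c=3$ the optimal delay is $\Gamma^{1/2+o(1)}$, while the exact CUSUM needs at least $\Gamma^{2/3-o(1)}$.

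\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
\hline
$c$&2&3&4&5&10\\\hline
Growth function formula, $1/c$&0.500&0.333&0.250&0.200&0.100\\
Minimax exponent, $\rho(c)$&0.828&0.500&0.333&0.250&0.111\\
Lower bound for exact CUSUM, $\rc(c)$&0.875&0.667&0.438&0.276&0.113\\
Tuning, $\theta_*$&0.707&0.667&0.750&0.800&0.900\\\hline
\end{tabular}
\caption{Delay exponents and tuning for kernels of order $t^{-3/2}$.}\label{tab}
\end{table}

The intuition is as follows. When evidence grows like $\log t$, a small shortfall in its growth rate lengthens the delay by a power of $\Gamma$. The mean delay is then driven by rare runs on which the data look as if only part of the memory had been lost. The tempered CUSUM is tuned to those runs.

\section{Conclusion and Discussions}\label{sec:concl}

A loss of memory can be detected in polylogarithmic time when the kernels are power laws heavier than $t^{-3/2}$. When they are lighter than $t^{-3/2}$, a clock is optimal up to a constant. On the boundary, the single network constant $c$ determines the delay exponent, and for $c>1$ the true likelihood ratio is the wrong statistic for CUSUM. The signal lies in the tails of the kernels. In particular, with kernels truncated at a width $B$, the statistic $\ell_{t,\tau}$ stops changing once $t-\tau>B$.

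Two questions remain open. Theorem~\ref{thm:main}(c) does not identify subpolynomial factors, and so it does not say whether $\Delta(\Gamma)=o(\Gamma)$ at $c=1$. Theorem~\ref{thm:cusum} is a lower bound, and we have not shown that $\Tc$ attains the exponent $\rc$.

\appendix

\section{Auxiliary Results}

Constants $C$ may change from line to line. They may depend on the network and on parameters that have been fixed, but never on $\kappa$, $L$, $T$, $b$ or $\Gamma$.

For $\theta\in[0,1]$, let $\P^\theta_\kappa$ agree with $\P_\infty$ on $\cH_\kappa$ and have intensities $\lambda_{i,\infty}(t)-\theta G_{i,\kappa}(t-\kappa)$ after $\kappa$. Thus $\P^0_\kappa=\P_\infty$ and $\P^1_\kappa=\P_\kappa$. These processes do not explode, and their intensities are at least $\min_i\mu_i$. Hence their laws are equivalent on each $\cH_t$, with the usual likelihood formula \citep{jacod}. We write $\ell^\theta_{t,\kappa}$ for the log-density of $\P^\theta_\kappa$ with respect to $\P_\infty$ on $\cH_t$, so that $\ell^1=\ell$.

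We use the following observation twice. Let $N$ have intensity $\lambda$, let $\tau$ be a finite stopping time, and let $\lambda',\lambda''$ be predictable with $0<\lambda_i'\le\lambda_i''\le\lambda_i$ after $\tau$. Put
\[
U_t=\sum_i\int_{(\tau,t]}\log(\lambda'_i/\lambda''_i)\,dN^i-\sum_i\int_\tau^t(\lambda_i'-\lambda_i'')\,ds .
\]
The drift of $e^{U}$ is $e^U\sum_i(\lambda'_i-\lambda''_i)(\lambda_i/\lambda''_i-1)\le0$. So $e^U$ is a nonnegative supermartingale, and Ville's inequality gives
\begin{equation}\label{eq:ville}
\P\Big(\sup_{t\ge\tau}U_t\ge x\,\Big|\,\cH_\tau\Big)\le e^{-x}.
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Let $N$ consist of the network's clusters, started by Poisson immigrants whose deterministic rates are at most $M$. Suppose that $|F(n)-F(n')|\le\sum_j\int f\,d|n^j-n'^j|$ for all configurations $n,n'$, where $f\ge0$ is bounded and integrable. Then
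\[
\P\big(|F(N)-\E F(N)|>x\big)\le2\exp\Big(-\frac1C\min\Big\{\frac{x^2}{\|f\|_2^2},\frac x{\|f\|_\infty}\Big\}\Big),
\]
where $C$ depends only on $M$ and $A$.
\end{lemma}

\begin{proof}
The clusters $z$ form a Poisson process with some intensity measure $\pi$. Let $\nabla_zF$ be the change in $F$ when the cluster $z$ is added. The modified logarithmic Sobolev inequality of \citet{wu} states that, when the expectations are finite,
\[
\E[sFe^{sF}]-\E[e^{sF}]\log\E[e^{sF}]\le\E\Big[e^{sF}\int\chi(s\nabla_zF)\,\pi(dz)\Big],\qquad\chi(x)=xe^x-e^x+1 .
\]
We have $\chi(x)\le x^2e^{|x|}$ and $|\nabla_zF|\le d(z):=\sum_{u\in z}f(u)$. If $z$ has $S$ points, then $d(z)\le S\|f\|_\infty$. By Minkowski's inequality, the integral of $d^2$ over all time translates of $z$ is at most $S^2\|f\|_2^2$.

Since $S$ has an exponential moment, the inner integral is at most $Cs^2\|f\|_2^2$ for $|s|\le1/(C\|f\|_\infty)$. In this range the expectations are finite by Campbell's formula, because $f$ is integrable. Hence the derivative of $s^{-1}\log\E e^{sF}$ is at most $C\|f\|_2^2$, and so $\log\E e^{s(F-\E F)}\le Cs^2\|f\|^2_2$. Chernoff's bound completes the proof.
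\end{proof}

Errors will be measured by
\[
R(s,t)=1+K(t)-K(s)+(1-2\eta)K(t),\qquad0\le s\le t .
\]
The last term vanishes when $\eta=1/2$.

\begin{lemma}[Time averages]\label{lem:avg}
Fix $\eps,M>0$. Let a process on $(0,\infty)$ have intensities
\[
\lambda_i(s)=\mu_i+g_i(s)+\sum_j\alpha_{ij}\int_{(0,s)}\varphi_{ij}(s-u)\,dN^j_u,
\]
where $g_i$ is deterministic and $0\le g_i\le Mp$. There is $C=C(\eps,M)$ such that, for every $m\ge1$, with probability at least $1-Ce^{-m/C}$,
\[
\Big|\sum_i\int_s^t\frac{a_i^2p(u)^2}{2\lambda_i(u)}\,du-c\,(K(t)-K(s))\Big|\le\eps R(s,t)\qquad\text{for all }m\le s\le t .
\]
\end{lemma}

\begin{proof}
Let $\lambda^\circ$ be the intensity when $g=0$. By the cluster representation, the given process and the stationary process can each be coupled to contain the process with $g=0$. Then $\lambda\ge\lambda^\circ$ and $\lambda_\infty\ge\lambda^\circ$. Let $\Psi$ be the sum of the convolution powers of order $1,2,\dots$ of the matrix $(\alpha_{ij}\varphi_{ij})$. It is integrable, and
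\[
\E[\lambda(s)-\lambda^\circ(s)]=g(s)+(\Psi*g)(s),\qquad
\E[\lambda_\infty(s)-\lambda^\circ(s)]=\int_s^\infty\Psi(u)\mu\,du .
\]
Both tend to zero, uniformly in $g$. The map $x\mapsto1/x$ is Lipschitz on $[\min_i\mu_i,\infty)$, so $\E[1/\lambda_i(s)]\to w_i$ uniformly in $g$.

Lemma~\ref{lem:conc} applies to $V_i(t)=\int_0^t(1/\lambda_i-w_i)\,du$ with $f=C\mathbf 1_{[0,t]}$. Fix $\zeta>0$, take a union bound over integer $t$, and use that the integrand is bounded. This gives $|V_i(t)|\le\zeta t$ for all $i$ and all $t\ge m$, with probability at least $1-Ce^{-m/C}$. On that event, integration by parts yields
\[
\Big|\int_s^tp^2\,dV_i\Big|\le2\zeta(1+t)^{1-2\eta}+\zeta(K(t)-K(s))\le2\zeta R(s,t),
\]
because $(1+t)^{1-2\eta}=1+(1-2\eta)K(t)$. It remains to take $\zeta$ small.
\end{proof}

We call a time $\tau$ \emph{$(\eps,m)$-regular} if, for all $i$,
\[
|G_{i,\tau}(s)-a_ip(s)|\le\eps p(s)\quad(s\ge m),\qquad G_{i,\tau}(s)\le m^2\quad(s>0).
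\]
This event belongs to $\cH_\tau$. Part (ii) of the next lemma shows that a procedure cannot earn its ARL at irregular times.

\begin{lemma}[Regular times]\label{lem:past}
Given $\eps\in(0,1)$, there are $m_0$ and $C$ such that the following hold for $m\ge m_0$.
\begin{enumerate}
\item[(i)] A fixed time fails to be $(\eps,m)$-regular with $\P_\infty$-probability at most $Ce^{-m/C}$.
\item[(ii)] There is $C_m<\infty$ such that every random time $T\ge0$ satisfies
\[
\E_\infty\int_0^T\mathbf 1\{\tau\text{ is not $(\eps,m)$-regular}\}\,d\tau\le Cm^{-1/2}\,\E_\infty T+C_m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let
\[
f_{\tau,s}(u)=\frac\eta{p(s)}(1+s+\tau-u)^{-1-\eta}\mathbf 1\{u\le\tau\},\qquad Y_{j,\tau}(s)=\int f_{\tau,s}\,dN^j .
\]
The function $f_{\tau,s}(u)$ is at most $1/(1+s)$, and it integrates to one both in $u$ and in $\tau$. Hence $\E_\infty Y_{j,\tau}(s)=\bar\lambda_j$, and Lemma~\ref{lem:conc} gives
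\begin{equation}\label{eq:Y}
\P_\infty\big(|Y_{j,\tau}(s)-\bar\lambda_j|>x\big)\le2\exp\big(-(1+s)\min\{x,x^2\}/C\big).
\end{equation}

Define $s_n$ by $1+s_n=(1+m)(1+\zeta)^n$ for $n\ge0$. We claim that, if $\zeta=\zeta(\eps)$ is small and $m$ is large, then $\tau$ is regular whenever
\begin{equation}\label{eq:grid}
|Y_{j,\tau}(s_n)-\bar\lambda_j|\le\zeta\qquad\text{for all }j,n .
\end{equation}
Indeed, $p(s)Y_{j,\tau}(s)$ decreases in $s$, so \eqref{eq:grid} gives $Y_{j,\tau}(s)=\bar\lambda_j+O(\zeta)$ for all $s\ge m$. By \eqref{eq:tail},
\[
G_{i,\tau}(s)/p(s)=\eta^{-1}\sum_j\alpha_{ij}(\nu_{ij}+o(1))Y_{j,\tau}(s),
\]
where $o(1)$ is uniform over configurations and over $s\ge m$ as $m\to\infty$. This proves the first requirement, and also the second for $s\ge m$. For $s\le m$ and $r\ge0$, we have $\varphi_{ij}(s+r)\le C(1+m)^{1+\eta}(1+m+r)^{-1-\eta}$. Hence $G_{i,\tau}(s)\le C(1+m)\sum_jY_{j,\tau}(m)\le m^2$. The claim follows, and summing \eqref{eq:Y} over $j$ and $n$ proves (i).

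For (ii), the measure of the irregular times in $[0,t]$ is at most
\[
F_t=\zeta^{-1}\sum_{j,n}\int_0^t|Y_{j,\tau}(s_n)-\bar\lambda_j|\,d\tau .
\]
By \eqref{eq:Y}, $\E_\infty F_t\le\delta t$ with $\delta=Cm^{-1/2}$. The $n$-th summand satisfies the hypothesis of Lemma~\ref{lem:conc} with $\zeta^{-1}f_n$, where $f_n=\int_0^tf_{\tau,s_n}d\tau$. Here $\|f_n\|_1=t$ and $\|f_n\|_\infty\le\min\{1,t/(1+s_n)\}$. For $t\ge2$ it follows that
\[
\sum_n\|f_n\|_\infty\le C\log t,\qquad\sum_n\|f_n\|_2\le C\sqrt t\log t .
\]
Apply Lemma~\ref{lem:conc} to the partial sums in $n$ and pass to the monotone limit. We obtain $\P_\infty(F_t>2\delta t)\le2\exp(-t/(C_m\log^2t))$. Rounding $T$ up to an integer $t\ge2$, we bound the expectation in (ii) by
\[
2\delta(\E_\infty T+2)+\sum_{t\ge2}t\,\P_\infty(F_t>2\delta t),
\]
and the series converges.
\end{proof}

\begin{lemma}[Paths of the log-likelihood ratio]\label{lem:llr}
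Fix $\theta,\theta'\in[0,1]$ and $\eps,\delta>0$. There is $\eps'\in(0,1)$ such that, for each $m\ge1$, some constant $C$ has the following property. If $\kappa$ is $(\eps',m)$-regular and $L>0$, then with $\P^\theta_\kappa(\cdot\mid\cH_\kappa)$-probability at least $1-\delta$,
\begin{equation}\label{eq:llr}
\big|\ell^{\theta'}_{\kappa+t,\kappa}-\ell^{\theta'}_{\kappa+s,\kappa}-(2\theta\theta'-\theta'^2)\,c\,(K(t)-K(s))\big|\le\eps R(s,L)+C
\end{equation}
for all $0\le s\le t\le L$.
\end{lemma}

\begin{proof}
Condition on $\cH_\kappa$, measure time from $\kappa$, and write $G_i=G_{i,\kappa}$. Regularity gives $G_i\le Mp$ with $M=M(m)$. The true intensity $\lambda$ has the form in Lemma~\ref{lem:avg}, with $g=(1-\theta)G$. At an event of node $i$, the process $\ell^{\theta'}$ jumps by
\[
X_i=\log\frac{\lambda_i+(\theta-\theta')G_i}{\lambda_i+\theta G_i}.
\]
The numerator and the denominator are both at least $\max\{\mu_i,\lambda_i-G_i\}$. So $\lambda_i|X_i|\le C$ and $\lambda_iX_i^2\le Cp^2$.

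Decompose $\ell^{\theta'}$ into a martingale $W$ and the integral of its drift $\sum_i(\lambda_iX_i+\theta'G_i)$. Choose $m'\ge m$ so large that $p(m')\le\eps'$ and that the event of Lemma~\ref{lem:avg}, with parameters $\eps/4$ and $m'$, has probability at least $1-\delta/2$. The drift is bounded on $[0,m']$. After $m'$, Taylor's formula shows that it equals
\[
(2\theta\theta'-\theta'^2)\sum_i\frac{G_i^2}{2\lambda_i}+O(p^3)=(2\theta\theta'-\theta'^2)\sum_i\frac{a_i^2p^2}{2\lambda_i}+O(\eps'p^2),
\]
with implied constants that depend only on the network. So, for small $\eps'$, the drift contributes an error of at most $\eps R(s,L)/2+C$ on that event.

For the martingale, we have $d\langle W\rangle\le C\,dK$. Let $u_n=\inf\{u\ge0:K(L)-K(u)\le2^n\}$ for $n\ge0$. By Doob's inequality,
\[
\sum_{n\ge0}\P\Big(\sup_{u_n\le t\le L}|W_t-W_{u_n}|>\frac{\eps2^n+x}8\Big)\le\sum_{n\ge0}\frac{C2^n}{(\eps2^n+x)^2}.
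\]
This is below $\delta/2$ for some $x$ that does not depend on $L$. Suppose none of these events occurs. Given $s$, take the least $n$ with $u_n\le s$, so that $2^n\le2R(s,L)$. Then $|W_t-W_s|\le\eps R(s,L)/2+x/4$ for all $t\in[s,L]$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Since $\DP\le\DL$, it suffices to bound $\DP$ from below and $\DL$ from above.

\subsection{Lower Bounds}

We may assume that $\Gamma\le\E_\infty T<\infty$. Otherwise we replace $T$ by $T\wedge n$ for a large $n$, which does not increase $\DP$. For an event $E=(E_\kappa)$ that depends on the change-point, put
\[
\Pb^\theta(E)=\frac1{\E_\infty T}\int_0^\infty\P^\theta_\kappa(T>\kappa,\,E_\kappa)\,d\kappa .
\]
This is a probability measure, because $\{T>\kappa\}\in\cH_\kappa$. Integrating the inequality $L\,\P_\kappa(T>\kappa+L)\le\DP(T)\,\P_\infty(T>\kappa)$ over $\kappa$ gives
\begin{equation}\label{eq:markov}
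\DP(T)\ge L\,\Pb^1(T>\kappa+L).
\end{equation}

Take $\eps'$ from Lemma~\ref{lem:llr}, then $m$ large in Lemma~\ref{lem:past}(ii), and then $\Gamma_0$ large compared with $C_m$. This yields the following fact.
\begin{quote}
$(\ast)$ Given $\theta,\theta',\eps,\delta$, there are $C$ and $\Gamma_0$ such that, for every $L$ and every $T$ with $\Gamma_0\le\E_\infty T<\infty$, the bounds \eqref{eq:llr} hold with $\Pb^\theta$-probability at least $1-\delta$.
\end{quote}

The next lemma is the main step. For $\eta=1/2$, the standard change of measure at one change-point at a time \citep{lai} would lose an extra factor of $L$, and hence a power of $\Gamma$.

\begin{lemma}[No early detection]\label{lem:key}
Fix $\theta\in(0,1]$ and $\eps,\delta>0$. There are $C$ and $\Gamma_0$ such that, for all $L>0$ and all $T$ with $\Gamma_0\le\E_\infty T<\infty$,
\[
\Pb^\theta(T\le\kappa+L)\le\delta+\Big(\frac{C\,J(L)}{\E_\infty T}\Big)^{1/2},\qquad
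J(L)=\int_0^Le^{\theta^2c(K(L)-K(s))+\eps R(s,L)}\,ds .
\]
\end{lemma}

\begin{proof}
Let $\beta(s)=\theta^2c(K(L)-K(s))+\eps R(s,L)+C$, with $C$ from $(\ast)$ for $\theta'=\theta$. Define
\[
E_\kappa=\big\{\kappa<T\le\kappa+L,\ \ \ell^\theta_{T,\kappa}-\ell^\theta_{\kappa+s,\kappa}\le\beta(s)\text{ for all }s\in[0,T-\kappa]\big\},
\]
and put $Z_\kappa=\exp(\ell^\theta_{T,\kappa})\mathbf 1_{E_\kappa}$. Since $E_\kappa\in\cH_T$, we have $\E_\infty[Z_\kappa\mid\cH_\kappa]=\P^\theta_\kappa(E_\kappa\mid\cH_\kappa)\le1$. By $(\ast)$,
\begin{equation}\label{eq:first}
\Pb^\theta(T\le\kappa+L)\le\delta+\frac1{\E_\infty T}\,\E_\infty\int_0^\infty Z_\kappa\,d\kappa .
\end{equation}
If $s>0$ and $Z_\kappa Z_{\kappa+s}\ne0$, then $\kappa+s<T\le\kappa+L$. So $s<L$, and the constraint in $E_\kappa$ applies at $s$. Hence
\[
Z_\kappa Z_{\kappa+s}\le e^{\beta(s)}\,\mathbf 1\{T>\kappa\}\exp(\ell^\theta_{\kappa+s,\kappa})\,Z_{\kappa+s}.
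\]
Conditioning on $\cH_{\kappa+s}$ and then on $\cH_\kappa$ gives $\E_\infty[Z_\kappa Z_{\kappa+s}]\le e^{\beta(s)}\P_\infty(T>\kappa)$. Therefore
\[
\E_\infty\Big(\int_0^\infty Z_\kappa\,d\kappa\Big)^2\le2\,\E_\infty T\int_0^Le^{\beta(s)}ds .
\]
The lemma follows from \eqref{eq:first} and the Cauchy--Schwarz inequality.
\end{proof}

For $\eta=1/2$, we have $J(L)=e^\eps\int_0^L\big(\frac{1+L}{1+s}\big)^{\theta^2c+\eps}ds$. So, for $L\ge1$,
\begin{equation}\label{eq:J}
J(L)\le CL\quad\text{if }\theta^2c+\eps<1,\qquad J(L)\le CL^{\theta^2c+\eps}\quad\text{if }\theta^2c\ge1 .
\end{equation}

\emph{Part (a).} Take $\theta=1$, and define $L$ by $(c+3\eps)K(L)=\log\Gamma$. Then $J(L)/\Gamma\le CLe^{-\eps K(L)}\to0$. Lemma~\ref{lem:key} and \eqref{eq:markov} give $\DP(T)\ge(1-\delta-o(1))L$. Now let $\eps,\delta\to0$.

\emph{Part (b).} Take $\theta=1$, $\eps<1-c$ and $\delta=1/4$. Let $L=\Gamma/C'$ with a large constant $C'$. Lemma~\ref{lem:key} and \eqref{eq:J} give $\Pb^1(T\le\kappa+L)\le1/2$. Hence $\DP(T)\ge L/2$.

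\emph{Part (c).} Take $\theta=\theta_*$, so that $\theta^2c\ge1$, and let $L=\Gamma^{1/(\theta^2c+2\eps)}$. For large $\Gamma$, Lemma~\ref{lem:key} and \eqref{eq:J} give $\Pb^\theta(T>\kappa+L)\ge3/4$. Apply $(\ast)$ with $\theta'=1$ and with $\theta'=\theta$. With $\Pb^\theta$-probability at least $3/4$,
\begin{equation}\label{eq:cost}
\ell^1_{\kappa+L,\kappa}-\ell^\theta_{\kappa+L,\kappa}\ge-\big((1-\theta)^2c+2\eps\big)K(L)-C .
\end{equation}
The left side is the log-density of $\P_\kappa$ with respect to $\P_\kappa^\theta$ on $\cH_{\kappa+L}$. So $\Pb^1(T>\kappa+L)\ge L^{-(1-\theta)^2c-2\eps}/C$, and \eqref{eq:markov} gives
\[
\DP(T)\ge C^{-1}\,\Gamma^{(1-(1-\theta)^2c-2\eps)/(\theta^2c+2\eps)} .
\]
By \eqref{eq:dual}, the exponent tends to $\rho(c)$ as $\eps\to0$.

\subsection{Upper Bounds}

The clock gives the upper bound in (b). Now let $c>0$, fix $\eps$, and write $T=T_{\theta,\eps}$. The choice $m=(\log\Gamma)^{1+\eta}$ ensures that $K(m)=o(b)$ and that $\Gamma e^{-m/C}\to0$ for every constant $C$.

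\emph{False alarms.} Let $E_k\in\cH_{t_k}$ be the event that, for all $i$ and all $s\ge m$, the events strictly before $t_k$ contribute at least $h_i(s)$ to $\lambda_{i,\infty}(t_k+s)$. On $E_k$, after time $t_k+m$, we have
\[
\lambda_i^{(k)}+(1-\theta)h_i\le\lambda_i^{(k)}+h_i\le\lambda_{i,\infty}.
\]
So \eqref{eq:ville} gives $\P_\infty(\sup_t\Lambda_{t,k}\ge b\mid\cH_{t_k})\le e^{-b}$ on $E_k$.

Choose $\eps'\in(0,1)$ with $\eps'\le\eps a_i/2$ whenever $a_i>0$. Suppose that the integer $\lceil t_k\rceil-1$ is $(\eps',m)$-regular. For nodes with $a_i>0$, the contribution in question is then at least $(a_i-\eps')p(s+1)$, which exceeds $h_i(s)$ when $m$ is large. For the other nodes, $h_i=0$. So $E_k$ holds. By Lemma~\ref{lem:past}(i),
\[
\P_\infty(T<2\Gamma)\le2\Gamma e^{-b}\sum_i\bar\lambda_i+(2\Gamma+1)Ce^{-m/C}=\frac14+o(1).
\]
Hence $\E_\infty T\ge\Gamma$ for large $\Gamma$.

\emph{Delay.} Work under $\P_\kappa$ given $\cH_\kappa$, and let $t_k$ be the first event after $\kappa$. The wait $t_k-\kappa$ is exponential with rate $\sum_i\mu_i$. After $t_k$, the true intensity is exactly $\lambda:=\lambda^{(k)}$. If $t_k$ occurs at node $j$ and time is measured from $t_k$, then $\lambda$ has the form in Lemma~\ref{lem:avg}, with $g_i=\alpha_{ij}\varphi_{ij}\le Cp$. Let $\sigma=\inf\{s\ge m:\Lambda_{t_k+s,k}\ge b\}$. Its law does not depend on $\kappa$ or on $\cH_\kappa$, so
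\[
\DL(T)\le C+\E[\sigma\wedge2\Gamma].
\]

For $q\in(0,1]$, the process $\exp(-q\Lambda_{t_k+s,k}-\int_m^s\psi)$, $s\ge m$, is a nonnegative local martingale, where
\[
\psi=\sum_i\Big\{\lambda_i\Big[\Big(\frac{\lambda_i+h_i}{\lambda_i+(1-\theta)h_i}\Big)^q-1\Big]-q\theta h_i\Big\}
=-q\theta(2-\theta-q\theta)\sum_i\frac{h_i^2}{2\lambda_i}+O(p^3).
\]
Put $Q=cq\theta(2-\theta-q\theta)$, and let $\Omega$ be the event in Lemma~\ref{lem:avg} with parameters $\eps$ and $m$. For large $\Gamma$ we have $p(m)\le\eps$ and $R(m,s)\le3K(s)$. So on $\Omega$,
\[
\int_m^s\psi\le-(Q-C_1\eps)K(s)+C_1K(m),
\]
where $C_1$ depends only on the network. Markov's inequality now gives
\begin{equation}\label{eq:tailbound}
\P(\sigma>s,\,\Omega)\le\exp\big\{qb-(Q-C_1\eps)K(s)+C_1K(m)\big\},\qquad s\ge m .
\end{equation}
The complement of $\Omega$ contributes at most $2\Gamma Ce^{-m/C}=o(1)$ to $\E[\sigma\wedge2\Gamma]$.

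\emph{Part (a).} Take $\theta=1$ and $q=\sqrt\eps$. Then $Q-C_1\eps=qc'$, where $c'=c-(c+C_1)\sqrt\eps$ is positive for small $\eps$. Define $L$ by $c'K(L)=(1+\eps)b$. For $s\ge L$ and large $\Gamma$, the right side of \eqref{eq:tailbound} is at most $e^{-K(s)/C}$, which is integrable. Hence $\DL(T)\le L+O(1)$.

\emph{Part (c).} If $c=1$, the bound $T\le2\Gamma$ suffices. If $c>1$, take $\theta=\theta_*\in(1/2,1)$ and $q=(1-\theta)/\theta$. Then $Q=(1-\theta)c\le1$. Integrating \eqref{eq:tailbound} over $[m,2\Gamma]$ gives
\[
\DL(T)\le C+m+\Gamma^{\,q+1-Q+C_1\eps+o(1)},
\]
and $q+1-Q=\rho(c)$ by \eqref{eq:dual}.

In both parts, letting $\eps\to0$ slowly with $\Gamma$ completes the proof.\qed

\section{Proof of Theorem \ref{thm:cusum}}

\emph{Step 1: $\log\E_\infty\Tc\le(1+o(1))b$ as $b\to\infty$.} Fix a small $\eps>0$, and define $L$ by $(c-2\eps)K(L)=b$. Let $T=\Tc\wedge n$, and suppose that $\E_\infty T\ge\Gamma_0$. By $(\ast)$, for large $b$,
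\[
\ell_{\kappa+L,\kappa}\ge(c-\eps)K(L)-C>b
\]
with $\Pb^1$-probability at least $3/4$. This forces $T\le\kappa+L$. Lemma~\ref{lem:key} with $\theta=1$ and $\delta=1/4$, together with \eqref{eq:J}, then gives
\[
\E_\infty T\le CL^{c+\eps}\le Ce^{b(c+\eps)/(c-2\eps)} .
\]
The same bound is trivial if $\E_\infty T<\Gamma_0$. Let $n\to\infty$, and recall that $\eps$ is arbitrary. Since $\Tc$ increases with $b$, the constraint $\E_\infty\Tc\ge\Gamma$ therefore implies $b\ge(1-o(1))\log\Gamma$.

\emph{Step 2: $\Tc$ is slow under a partial loss of memory.} Fix $y\in[1,c]$, and let $\theta=(c+y)/(2c)$, so that $(2\theta-1)c=y$. Define $L$ by $(y+2\eps)K(L)=b$, and work under $\P^\theta_0$. By Lemmas~\ref{lem:past}(i) and~\ref{lem:llr}, there is an event $\Omega\in\cH_L$ of probability at least $3/4$ on which \eqref{eq:cost} holds with $\kappa=0$, and on which
\[
\ell_{t,0}-\ell_{s,0}\le\beta(s):=(y+\eps)(K(L)-K(s))+C\qquad\text{for all }0\le s\le t\le L .
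\]

As a function of $\tau$, $\ell_{t,\tau}$ is right-continuous, and between events its derivative is $-\sum_i(\lambda_{i,\infty}(\tau)-\mu_i)\le0$. So only the candidates $\tau\in\{0,t_1,t_2,\dots\}$ matter, as observed by \citet{wang}. For such a $\tau$, write
\[
\ell_{t,\tau}=U_{t,\tau}+(\ell_{t,0}-\ell_{\tau,0}).
\]
Then $U_{t,\tau}$ has the form in \eqref{eq:ville}, with $\lambda'_i=\lambda_{i,\tau}$ and $\lambda''_i=\lambda_{i,0}$. The true intensity is $\lambda_{i,0}+(1-\theta)G_{i,0}$, so the required ordering holds.

On $\Omega\cap\{\Tc<L\}$, some candidate $\tau<L$ has $\sup_tU_{t,\tau}\ge b-\beta(\tau)$. Under $\P_0^\theta$ the mean event rate of node $i$ is at most $\bar\lambda_i$, because the process can be coupled to lie inside the stationary one. Summing \eqref{eq:ville} over the candidates gives
\[
\P^\theta_0(\Tc<L,\,\Omega)\le e^{-b}\Big(e^{\beta(0)}+\sum_i\bar\lambda_i\int_0^Le^{\beta(s)}ds\Big)\le Ce^{-b}(1+L)^{y+\eps}\longrightarrow0 .
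\]

\emph{Step 3: change of measure.} For large $b$, we have $\P_0^\theta(\Tc\ge L,\,\Omega)\ge1/2$. By \eqref{eq:cost},
\[
\E_0\Tc\ge L\,\P_0(\Tc\ge L)\ge C^{-1}L^{1-(1-\theta)^2c-2\eps}.
\]
Letting $\eps\to0$, we obtain $\log\E_0\Tc\ge(r(y)-o(1))b$, where
\[
r(y)=\frac{1-(1-\theta)^2c}{y}=\frac12-\frac{c-4}{4y}-\frac y{4c}.
\]
The maximum of $r$ on $[1,c]$ is at $y=1$ if $c\le2+\sqrt5$, and at $y=\sqrt{c(c-4)}$ otherwise. Its value is $\rc(c)>0$. With Step 1, this proves the bound on $\E_0\Tc$. Since $\Tc>0$ almost surely, $\DP(\Tc)\ge\E_0\Tc$.

Finally, take $y=\theta_*^2c\in[1,c]$. Then $\theta=(1+\theta_*^2)/2$ lies strictly between $\theta_*$ and $1$. By \eqref{eq:dual}, $\rc(c)\ge r(y)>\rho(c)$.\qed

\begin{thebibliography}{99}
\bibitem[Arias-Castro et~al.(2008)]{arias} Arias-Castro, E., Cand\`es, E.~J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.}, 36:1726--1757.
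\bibitem[Berestycki(2017)]{berestycki} Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.}, 22, paper 27.
\bibitem[Br\'emaud and Massouli\'e(1996)]{bremaud} Br\'emaud, P. and Massouli\'e, L. (1996). Stability of nonlinear Hawkes processes. \emph{Ann. Probab.}, 24:1563--1588.
\bibitem[Hardiman et~al.(2013)]{hardiman} Hardiman, S.~J., Bercot, N., and Bouchaud, J.-P. (2013). Critical reflexivity in financial markets: a Hawkes process analysis. \emph{Eur. Phys. J. B}, 86:442.
\bibitem[Hawkes(1971)]{hawkes} Hawkes, A.~G. (1971). Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58:83--90.
\bibitem[Hawkes and Oakes(1974)]{oakes} Hawkes, A.~G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.}, 11:493--503.
\bibitem[Jacod(1975)]{jacod} Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete}, 31:235--253.
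\bibitem[Kahane(1985)]{kahane} Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec}, 9:105--150.
\bibitem[Lai(1998)]{lai} Lai, T.~L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory}, 44:2917--2929.
\bibitem[Li et~al.(2016)]{li} Li, S., Xie, Y., Farajtabar, M., Verma, A., and Song, L. (2016). Detecting weak changes in dynamic events over networks. arXiv:1603.08981.
\bibitem[Liang et~al.(2021)]{liang} Liang, Y., Tartakovsky, A.~G., and Veeravalli, V.~V. (2021). Quickest change detection with non-stationary post-change observations. arXiv:2110.01581.
\bibitem[Lorden(1971)]{lorden} Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.}, 42:1897--1908.
\bibitem[Moustakides(1986)]{moustakides} Moustakides, G.~V. (1986). Optimal stopping times for detecting changes in distributions. \emph{Ann. Statist.}, 14:1379--1387.
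\bibitem[Nikseresht(2026)]{nikseresht} Nikseresht, A. (2026). Physics-informed fractional load forecasting with memory-aware break detection for reserve scheduling. arXiv:2611.19970.
\bibitem[Ogata(1988)]{ogata} Ogata, Y. (1988). Statistical models for earthquake occurrences and residual analysis for point processes. \emph{J. Amer. Statist. Assoc.}, 83:9--27.
\bibitem[Page(1954)]{page} Page, E.~S. (1954). Continuous inspection schemes. \emph{Biometrika}, 41:100--115.
\bibitem[Pollak(1985)]{pollak} Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.}, 13:206--227.
\bibitem[Wang et~al.(2021)]{wang} Wang, H., Xie, L., Xie, Y., Cuozzo, A., and Mak, S. (2021). Sequential change-point detection for mutually exciting point processes. arXiv:2102.05724.
\bibitem[Wu(2000)]{wu} Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields}, 118:427--438.
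\end{thebibliography}

\end{document}
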